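\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ak}{\mathcal{A}_\kappa}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Trajectory Lengths for Testing\\ Linear Dynamical Systems without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two linear dynamical systems are known, the error of telling them apart decays exponentially with the trajectory length, at a speed set by their Bhattacharyya rate. We ask how long a trajectory must be to detect a rate of at least $\eps$ when one or both systems are unknown. We determine the answer up to constant factors for $d$-dimensional Gaussian systems whose transition matrices have bounded powers, with no mixing assumption and no control over the initial state. Testing whether a system equals a given reference takes $\Theta(\min\{d/\eps^2,\,d^{3/2}/\eps\})$ steps. Testing whether two unknown systems are equal takes $\Theta(d^{7/4}/\eps)$ steps, even when both trajectories are stationary. Learning the system takes $\Theta(d^2/\eps)$ steps, so testing saves a polynomial factor. For two unknown systems this saving disappears if only the spectral radius is bounded by one. Our tests run in polynomial time and work by turning one dependent trajectory into exactly independent Gaussian bridges. The lower bounds use a bank of oscillators to hide the low frequencies of the remaining coordinates.
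\end{abstract}

\section{Introduction}
Many decisions about sequential data depend on whether the dynamics are what we believe them to be. One may want to validate a simulator against a recording, check a plant for faults, or decide whether two recordings can be pooled. Often there is only one run of each system. It cannot be restarted, and it may end before the slowest modes have mixed.

\citet{ddg} formulated this testing problem for finite Markov chains. They measured separation by the rate at which the two trajectory laws move apart, and let an adversary choose the starting state. We study the same problem for the linear system $x_{t+1}=Ax_t+\xi_t$ in $\R^d$. Learning such a system without mixing is well understood \citep{simchowitz,sarkar}. To our knowledge, the optimal length for testing it was unknown, and the only general finite-sample approach was to estimate all $d^2$ entries of $A$. With independent Gaussian data, testing costs the square root of the number of parameters, which would suggest a length of $d/\eps$ at separation $\eps$. We consider three questions.
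\begin{enumerate}[leftmargin=*]
\item[$i)$] \textit{How long does it take to validate a given model?} Is $d/\eps$ enough without mixing?
\item[$ii)$] \textit{Is it harder to compare two unknown systems?} If so, is it still easier than learning them?
\item[$iii)$] \textit{What kind of stability is needed?} Does a bound on the spectral radius suffice?
\end{enumerate}

Our answers are as follows. The first two concern systems with $\sup_t\|A^t\|$ bounded by a constant.
\begin{itemize}[leftmargin=*]
\item \textbf{Result~\ref{res:id} (Identity testing):} The optimal length is $\Theta(\min\{d/\eps^2,d^{3/2}/\eps\})$. The guess $d/\eps$ is too small by a factor of up to $\sqrt d$.
\item \textbf{Result~\ref{res:cl} (Closeness testing):} The optimal length is $\Theta(d^{7/4}/\eps)$. This lies strictly between identity testing and learning, which takes $\Theta(d^2/\eps)$ steps.
\item \textbf{Result~\ref{res:growth} (Unbounded growth):} Over all systems of spectral radius at most one, closeness testing needs $\Omega(d^2/\eps)$ steps.
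\end{itemize}

\textit{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle M,N\rangle=\tr(M^\top N)$. The Gramian is $\Gamma_t(A)=\sum_{k=0}^{t-1}A^k(A^k)^\top$. For a pair of systems we write $\Delta=A-B$. The letters $c,C,d_0$ denote positive absolute constants, and $c,C$ may change from line to line. Throughout, $0<\eps\le1$.

\section{Prior work}
\textbf{Testing from one trajectory.} For symmetric chains on $n$ states, \citet{ddg} used a distance based on the Bhattacharyya rate of \citet{kazakos}. They proved a lower bound of order $n/\eps$ and an upper bound that also involves the hitting time. \citet{cb} removed the hitting time, and \citet{fw} extended their approach to reversible chains. These methods rely on repeated visits to each state, so they do not apply in $\R^d$. For linear systems, \citet{aw} compare the prediction residuals of two given stable models. We use their discriminability $\tr(\Delta G\Delta^\top)$ and their split of the residual difference into a signal term and a cross term, applied to a damped version of the system.

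\textbf{Inference for linear systems.} \citet{simchowitz} and \citet{sarkar} give finite-sample bounds for least squares without mixing. Corollary~\ref{cor:learn} shows that learning a system to the accuracy being tested needs order $d^2/\eps$ steps. High-dimensional tests are known for particular null hypotheses, such as white noise \citep{llyy} and the absence of cointegration \citep{bg}. For independent data, covariance matrices can be tested by unbiased estimates of a squared Frobenius distance \citep{lichen,caima}. Lemma~\ref{lem:test} adapts that statistic, and our closeness lower bound ends with a $\chi^2$ calculation of the kind used by \citet{caima}. Conditioning an autoregression on a subsequence to obtain an exact regression model goes back to \citet{ogawara}; see also \citet{dufour}. Lemma~\ref{lem:bridge} is a block version of this device. Our main new steps are the inequalities that recover the long-run rate from short bridges, and the constructions showing that they give optimal tests.

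\section{Problem setup and outline}

\subsection{Systems and their separation}
A trajectory of length $T$ from the system $A\in\R^{d\times d}$ is a sequence $x_0,\dots,x_T$ with
\begin{equation}
x_{t+1}=Ax_t+\xi_t .
\end{equation}

\begin{assumption}[Gaussian noise]
The $\xi_t$ are independent $\N(0,I)$ vectors. The initial state $x_0$ is arbitrary.
\end{assumption}

\begin{assumption}[Bounded powers]\label{ass:power}
The systems lie in $\Ak=\{A:\|A^t\|\le\kappa\text{ for all }t\ge0\}$, for a known $\kappa>1$.
\end{assumption}

The class $\Ak$ contains all contractions, including the random walk $A=I$ and all rotations. It places no bound on the mixing time.

Let $p_A^T$ be the density of $(x_1,\dots,x_T)$ when $x_0=0$. The \emph{Bhattacharyya rate} is
\begin{equation}
D(A,B)=\lim_{T\to\infty}-\frac1T\log\int\sqrt{p_A^T\,p_B^T}.
\end{equation}
The limit exists by Lemma~\ref{lem:rate}. Within a factor of two, $D$ is the best error exponent for deciding between $A$ and $B$ when both are known. A common nonzero start only separates the means of the two laws, so $D$ is the rate from the least favorable start.

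\subsection{The testing problems}
Each procedure below must succeed with probability at least $2/3$, for all admissible systems in $\Ak$ and all initial states.
\begin{itemize}[leftmargin=*]
\item \emph{Identity testing.} Given $A$ and one trajectory from an unknown $B$, decide between $B=A$ and $D(A,B)\ge\eps$.
\item \emph{Closeness testing.} Given two independent trajectories, one from each of the unknown systems $A$ and $B$, decide between $B=A$ and $D(A,B)\ge\eps$.
\item \emph{Learning.} Given one trajectory from an unknown $A$, output a matrix $\hat A$ with $D(A,\hat A)\le\eps$.
\end{itemize}
We write $T_{\rm id}$, $T_{\rm cl}$ and $T_{\rm learn}$ for the smallest lengths at which these tasks are possible.

\subsection{Outline}
Section~\ref{sec:bridge} introduces the quantities shared by both tests. Table~\ref{tab} lists the results and the location of their proofs.

\begin{table}[h]
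\centering
\begin{tabular}{llll}
\toprule
Task & Length & Upper bound & Lower bound\\
\midrule
Identity in $\Ak$ & $\Theta(\min\{d/\eps^2,d^{3/2}/\eps\})$ & Appendix B & Appendix D\\
Closeness in $\Ak$ & $\Theta(d^{7/4}/\eps)$ & Appendix C & Appendix D\\
Learning in $\Ak$ & $\Theta(d^2/\eps)$ & Appendix C & Appendix C\\
Closeness, spectral radius $\le1$ & $\Omega(d^2/\eps)$ & & Appendix E\\
\bottomrule
\end{tabular}
\caption{Trajectory lengths for fixed $\kappa$.}
\label{tab}
\end{table}

\section{The Bridge Discrepancy}\label{sec:bridge}
Fix $s\ge2$. A \emph{pinned path} is a sequence $y_0,\dots,y_s$ in $\R^d$ with $y_0=y_s=0$. We identify it with the vector $y\in\R^{d(s-1)}$ of its interior values.

\begin{definition}[Bridge discrepancy]
Let $\Theta_A$ be the positive definite matrix with $y^\top\Theta_Ay=\sum_{t=0}^{s-1}\|y_{t+1}-Ay_t\|^2$ for all pinned paths $y$. An \emph{$A$-bridge of length $s$} is a pinned path with law $\N(0,\Theta_A^{-1})$. The \emph{bridge discrepancy} is
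\begin{equation}
h=\|F\|_F,\qquad F=\Theta_A^{-1/2}(\Theta_B-\Theta_A)\Theta_A^{-1/2}.
\end{equation}
\end{definition}

An $A$-bridge is a trajectory that starts at zero and is conditioned to return to zero. Independent bridges can be produced from a single trajectory without knowing the system.

\begin{lemma}[Independent bridges]\label{lem:bridge}
There is a polynomial-time map, not depending on $A$, that turns a trajectory of length $(n+2d)s$ from any system $A$ and any initial state into $n$ independent $A$-bridges of length $s$.
\end{lemma}

To connect bridges with the rate $D$, we shorten the memory of the system to $S$ steps.

\begin{definition}[Damped discriminability]
For $A\in\Ak$ and $S\ge1$, put $\lambda=1-1/S$ and
\begin{equation}
G_A=\sum_{k\ge0}\lambda^{2k}A^k(A^k)^\top,\qquad \delta_A^2=\tr(\Delta G_A\Delta^\top).
\end{equation}
For $B\in\Ak$, define $G_B$ and $\delta_B^2$ in the same way.
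\end{definition}

\begin{lemma}[Bounds on the rate]\label{lem:rate}
Let $A,B\in\R^{d\times d}$ and $M=(A+B)/2$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item The sequence $\Pi_1=I$, $\Pi_{k+1}=I+\frac14\Delta^\top\Delta+M^\top(I-\Pi_k^{-1})M$ increases to a limit $\Pi$, and
$D(A,B)=\frac12\log\det\Pi\ge\frac12\log(1+\frac14\|\Delta\|_F^2)$.
\item If $A\in\Ak$, then $D(A,B)\le\frac12\delta_A^2+\frac34\kappa^2d/S$.
\item If $A\in\Ak$ and $S$ is an integer, then $\delta_A^2\le2\kappa^2\tr(\Delta\Gamma_S(A)\Delta^\top)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of both lemmas]
See Appendix A.
\end{proof}

Order $d$ bridges suffice to detect a constant discrepancy (Lemma~\ref{lem:test}), and they cost order $ds$ steps. It remains to decide how long the bridges must be.

For intuition, suppose that each of $d$ coordinates has coefficient $1-\gamma$ in one system and $1-2\gamma$ in the other. Then $D$ is of order $d\gamma$. Apart from a small change of overall scale, a bridge with $s\ll1/\gamma$ feels the damping only at second order, so $h$ is about $\sqrt d\,(\gamma s)^2$. This becomes constant at $s\approx d^{3/4}/D$, which suggests the exponent $7/4$. If all coordinates change in the same direction, a trace statistic sees the change earlier, at $s\approx d^{1/2}/D$. This suggests the exponent $3/2$.

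\section{Testing Identity to a Known System}

\begin{theorem}[Identity testing]\label{res:id}
For all $d\ge d_0$ and $\kappa>1$,
\begin{equation}
c\min\Big\{\frac d{\eps^2},\frac{d^{3/2}}\eps\Big\}\le T_{\rm id}\le C\min\Big\{\frac{\kappa^4d}{\eps^2},\frac{\kappa^2d^{3/2}}\eps\Big\}.
\end{equation}
The upper bound holds for every $d$ and is attained in polynomial time. The test of length $C\kappa^2d^{3/2}/\eps$ needs no assumption on the unknown matrix $B$.
\end{theorem}

\begin{proof}
See Appendices B and D.
\end{proof}

For $\eps\ge d^{-1/2}$, it is optimal to threshold the total squared prediction residual. For smaller $\eps$, the test combines three statistics. The first estimates the bridge discrepancy. The second is a weighted trace of the bridge covariance, with weights computed from the reference. The third checks whether multi-step prediction errors are too large. A hostile initial state can increase the mean of these errors but cannot decrease it, and this one-sidedness is what makes identity testing cheaper than closeness testing.

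\section{Testing Closeness of Two Unknown Systems}

\begin{theorem}[Closeness testing]\label{res:cl}
For all $d\ge d_0$ and $\kappa>1$,
\begin{equation}
c\,\frac{d^{7/4}}\eps\le T_{\rm cl}\le C\,\frac{\kappa^4d^{7/4}}\eps .
\end{equation}
The upper bound holds for every $d$ and is attained in polynomial time. The lower bound holds even if both systems have spectral radius below one and both trajectories start from their stationary laws.
\end{theorem}

\begin{proof}
See Appendices C and D.
\end{proof}

The upper bound rests on a deterministic inequality. For $A,B\in\Ak$ and even $s\ge d^{1/4}$,
\begin{equation}\label{eq:key}
h\le\tfrac14\quad\Longrightarrow\quad D(A,B)\le240\,\kappa^2d^{3/4}/s .
\end{equation}
Extracting bridges discards the coarse motion of the trajectory. The lower bound shows that this loses only a constant factor in the worst case.

\begin{corollary}[Comparison with learning]\label{cor:learn}
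For all $d\ge d_0$ and $\kappa>1$, we have $cd^2/\eps\le T_{\rm learn}\le C\kappa^4d^2/\eps$. Hence, for fixed $\kappa$, $T_{\rm learn}/T_{\rm cl}=\Theta(d^{1/4})$ and $T_{\rm cl}/T_{\rm id}=\Omega(d^{1/4})$.
\end{corollary}

\begin{proof}
See Appendix C.
\end{proof}

\section{Systems with Unbounded Growth}
Work on identification often assumes only that the spectral radius is at most one. This allows Jordan blocks, whose powers grow polynomially. Result~\ref{res:cl} does not extend to that class.

\begin{theorem}[Unbounded growth]\label{res:growth}
Let $d\ge d_0$. If Assumption~\ref{ass:power} is replaced by the condition that both spectral radii are at most one, then closeness testing needs length at least $cd^2/\eps$.
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

A long chain of integrators concentrates the difference between two systems in a narrow frequency band. Once that band is hidden, almost no evidence remains outside it.

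\section{Conclusion}
We found the optimal trajectory lengths for identity testing, closeness testing and learning of linear systems with bounded powers. At small separation they scale as $d^{3/2}/\eps$, $d^{7/4}/\eps$ and $d^2/\eps$. Testing is therefore cheaper than learning, but more expensive than parameter counting suggests. The extra cost arises because $d$ state coordinates can conceal order $d$ temporal frequencies.

\textbf{Limitations and future directions}: The state is fully observed, and the noise is Gaussian with known covariance. Running times count real arithmetic operations and standard matrix factorizations. We have not optimized the dependence on $\kappa$ or studied small error probabilities. All three testing lower bounds use large initial states, which in Result~\ref{res:cl} are typical under the stationary law. The optimal lengths for systems started at zero may be smaller and remain open.

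\begin{thebibliography}{99}
\bibitem[Akrout and Wilson(2026)]{aw} M.~Akrout and D.~Wilson. Guarantees on dynamical system distinguishability for LLM token generation. arXiv:2607.28667, 2026.
\bibitem[Bykhovskaya and Gorin(2022)]{bg} A.~Bykhovskaya and V.~Gorin. Cointegration in large VARs. \emph{Annals of Statistics}, 2022.
\bibitem[Cai and Ma(2013)]{caima} T.~Cai and Z.~Ma. Optimal hypothesis testing for high dimensional covariance matrices. \emph{Bernoulli}, 2013.
\bibitem[Carbery and Wright(2001)]{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Mathematical Research Letters}, 2001.
\bibitem[Cherapanamjeri and Bartlett(2019)]{cb} Y.~Cherapanamjeri and P.~Bartlett. Testing symmetric Markov chains without hitting. \emph{COLT}, 2019.
\bibitem[Daskalakis et~al.(2018)]{ddg} C.~Daskalakis, N.~Dikkala and N.~Gravin. Testing symmetric Markov chains from a single trajectory. \emph{COLT}, 2018.
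\bibitem[Dufour and Torr\`es(2000)]{dufour} J.-M.~Dufour and O.~Torr\`es. Markovian processes, two-sided autoregressions and finite-sample inference for stationary and nonstationary autoregressive processes. \emph{Journal of Econometrics}, 2000.
\bibitem[Fried and Wolfer(2022)]{fw} S.~Fried and G.~Wolfer. Identity testing of reversible Markov chains. \emph{AISTATS}, 2022.
\bibitem[Kazakos(1978)]{kazakos} D.~Kazakos. The Bhattacharyya distance and detection between Markov chains. \emph{IEEE Transactions on Information Theory}, 1978.
\bibitem[Li and Chen(2012)]{lichen} J.~Li and S.~X.~Chen. Two sample tests for high-dimensional covariance matrices. \emph{Annals of Statistics}, 2012.
\bibitem[Li et~al.(2019)]{llyy} Z.~Li, C.~Lam, J.~Yao and Q.~Yao. On testing for high-dimensional white noise. \emph{Annals of Statistics}, 2019.
\bibitem[Meckes(2019)]{meckes} E.~Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
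\bibitem[Ogawara(1951)]{ogawara} M.~Ogawara. A note on the test of serial correlation coefficients. \emph{Annals of Mathematical Statistics}, 1951.
\bibitem[Rudelson and Vershynin(2013)]{rv} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability}, 2013.
\bibitem[Sarkar and Rakhlin(2019)]{sarkar} T.~Sarkar and A.~Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. \emph{ICML}, 2019.
\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. \emph{COLT}, 2018.
\end{thebibliography}

\section*{Appendices}

\subsection*{Appendix A: Proofs of the basic lemmas}
We repeatedly use two bounds. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Also, for $A\in\Ak$,
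\begin{equation}\label{eq:G}
\|AG_AA^\top\|\le\kappa^2/(1-\lambda^2)\le\kappa^2S .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:bridge}]
Cut the trajectory into $n+2d$ blocks of $s$ steps, and condition on all their endpoints $z_k=(x_{ks},x_{(k+1)s})\in\R^{2d}$. By the Markov property, the block interiors $y^{(k)}$ are now independent. Completing the square gives $y^{(k)}\sim\N(Hz_k,\Theta_A^{-1})$, where $H$ depends only on $A$ and $s$.

Using only the endpoints, choose orthonormal $u_1,\dots,u_n\in\R^{n+2d}$ with $\sum_ku_{ik}z_k=0$. This is possible because there are only $2d$ linear constraints. The vectors $\sum_ku_{ik}y^{(k)}$, $i\le n$, are conditionally independent with law $\N(0,\Theta_A^{-1})$. That law does not depend on the conditioning.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
(a) The precision matrices of $p_A^T$ and $p_B^T$ have determinant one. Hence $\int\sqrt{p_A^Tp_B^T}$ is the determinant of their average, raised to the power $-1/2$. This average is block tridiagonal. Its subdiagonal blocks are $-M$, its last diagonal block is $I$, and its other diagonal blocks are $I+M^\top M+\frac14\Delta^\top\Delta$. Eliminating blocks from the end produces the pivots $\Pi_1,\dots,\Pi_T$.

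The recursion is monotone and bounded above, and $\Pi_2=I+\frac14\Delta^\top\Delta\succeq\Pi_1$. So the pivots increase to a limit $\Pi$, and $D=\frac12\log\det\Pi$. Finally, $\det\Pi\ge\det\Pi_2\ge1+\frac14\|\Delta\|_F^2$.

(b) By Jensen's inequality under $p^T_{\lambda A}$,
\[
-\log\int\sqrt{p_A^Tp_B^T}\le\tfrac12\KL(p_{\lambda A}^T\|p_A^T)+\tfrac12\KL(p_{\lambda A}^T\|p_B^T).
\]
Under $p^T_{\lambda A}$ every state has covariance at most $G_A$. The chain rule and \eqref{eq:G} therefore give
\[
D\le\tfrac14\|S^{-1}AG_A^{1/2}\|_F^2+\tfrac14\|(\Delta-S^{-1}A)G_A^{1/2}\|_F^2\le\tfrac12\delta_A^2+\tfrac34\kappa^2d/S .
\]

(c) We have
\[
\delta_A^2=\sum_{j\ge0}\sum_{k<S}\lambda^{2(jS+k)}\|\Delta A^kA^{jS}\|_F^2\le\kappa^2\sum_{j\ge0}e^{-2j}\,\tr(\Delta\Gamma_S(A)\Delta^\top).\qedhere
\]
\end{proof}

\textbf{The rejection rule.} A nonzero polynomial $Z$ of degree at most $k$ in a Gaussian vector satisfies $\Pr(|Z|\le t\sqrt{\E Z^2})\le Ckt^{1/k}$ for all $t>0$ \citep{cw}. Each of our statistics is a polynomial of degree at most four in a Gaussian vector. If $\E Z^2\le\sigma^2$ under the null, we reject when $|Z|>10\sigma$. Then, for an absolute constant $C_0$,
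\begin{equation}\label{eq:rule}
\Pr(\text{reject})\le0.01\text{ under the null},\qquad\Pr(\text{reject})\ge0.9\text{ whenever }|\E Z|\ge C_0\sigma .
\end{equation}
In particular, no variance bound is needed under the alternative.

\begin{lemma}[Bridge test]\label{lem:test}
Let $n\ge C_1d$ for a large absolute constant $C_1\ge1$. Suppose we are given $2n$ independent bridges from each of $A$ and $B$, and a matrix $\hat\Theta$ with $\frac14\Theta_A\preceq\hat\Theta\preceq4\Theta_A$. There is a polynomial-time test that rejects with probability at most $0.01$ if $A=B$, and at least $0.9$ if $h>\frac14$.
\end{lemma}

\begin{proof}
Let $\mathcal L$ be the space of symmetric block tridiagonal matrices whose $d\times d$ blocks are constant along each diagonal. It contains $\Theta_A$ and $\Theta_B$, and has dimension at most $2d^2$. Let $\mathcal P$ be the orthogonal projection onto $\hat\Theta^{-1/2}\mathcal L\hat\Theta^{-1/2}$.

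Multiply every bridge by $\hat\Theta^{1/2}$, and call the resulting covariances $K_A$ and $K_B$. Then $K_A\preceq4I$. From each half of the data, form the difference of the two empirical second moment matrices. This gives independent unbiased estimates $M_1,M_2$ of $K_A-K_B$. Put $Z_1=\langle\mathcal PM_1,\mathcal PM_2\rangle$.

Suppose $A=B$. For symmetric $Q$ and $v\sim\N(0,K_A)$, the variance of $v^\top Qv$ is at most $32\|Q\|_F^2$. So each $\mathcal PM_i$ is centered with covariance at most $64/n$ times the identity, and $\E Z_1^2\le2d^2(64/n)^2$.

Suppose $h>\frac14$. The matrix $Q=\hat\Theta^{-1/2}(\Theta_B-\Theta_A)\hat\Theta^{-1/2}$ lies in the range of $\mathcal P$ and has $\|Q\|_F\le4h$. If $f_i>-1$ are the eigenvalues of $F$, then
\[
\langle K_A-K_B,Q\rangle=\sum_i\frac{f_i^2}{1+f_i}\ge\frac{h^2}{1+h}.
\]
Hence $\E Z_1=\|\mathcal P(K_A-K_B)\|_F^2\ge h^2/(16(1+h)^2)\ge1/400$. Now apply \eqref{eq:rule}.
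\end{proof}

\textbf{Tapered paths.} For a random pinned path $y$, put $\Omega(y)=\Theta_A^{1/2}\,\E[yy^\top]\,\Theta_A^{1/2}$. Let $\rho_t=y_{t+1}-Ay_t$, $0\le t<s$, be its $A$-residuals. Then
\begin{equation}\label{eq:pair}
\langle F,\Omega(y)\rangle=\E\,y^\top(\Theta_B-\Theta_A)y=\sum_t\E\big[\|\Delta y_t\|^2+2\rho_t^\top\Delta y_t\big].
\end{equation}
The map $\Theta_A^{1/2}y\mapsto\rho$ is a linear isometry. So a linear combination of matrices $\Omega(\cdot)$ has the same operator and Frobenius norms as the corresponding combination of the matrices $\E[\rho\rho^\top]$.

Let $s$ be even, let $1\le r\le s$, and take $S=rs$. Put $w_t=2\min\{t,s-t\}/s$ and $\alpha=\sum_{t=0}^sw_t^2$, so that $s/3\le\alpha\le s$. Let $\tilde x$ be the stationary solution of $\tilde x_{t+1}=\lambda A\tilde x_t+\xi_t$, which has covariance $G_A$. The \emph{tapered $A$-path} is the pinned path $y^A_t=w_t\tilde x_t$. It is an auxiliary object, unrelated to the data. Its $A$-residuals are
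\begin{equation}\label{eq:resid}
\rho_t=w_{t+1}\xi_t+(\lambda w_{t+1}-w_t)A\tilde x_t .
\end{equation}
We write \eqref{eq:resid} as $\rho=(W+E_A)\xi$, where $W$ and $E_A$ act on the whole noise sequence and give the two terms. Thus $WW^\top=\diag(w_{t+1}^2)\otimes I$ and $\|W\|\le1$.

\begin{lemma}[Tapering]\label{lem:taper}
For $A\in\Ak$ and any $B$,
\begin{equation}\label{eq:signal}
\E\,(y^A)^\top(\Theta_B-\Theta_A)y^A\ge\alpha\big(\tfrac12\delta_A^2-98\kappa^2d/S\big).
\end{equation}
Moreover, $\|E_A\|\le3\kappa\sqrt r$. The matrix $(W+E_A)(W+E_A)^\top-WW^\top$ has operator norm at most $15\kappa^2r$ and Frobenius norm at most $15\kappa^2r\sqrt d$.
\end{lemma}

\begin{proof}
Since $\sum_t(w_{t+1}-w_t)^2=4/s$, we have $\sum_tw_tw_{t+1}=\alpha-2/s$. Using $S\le s^2$ and $\alpha\ge s/3$,
\[
\Big|\sum_tw_t(\lambda w_{t+1}-w_t)\Big|\le\frac\alpha S+\frac2s\le\frac{7\alpha}S .
\]
The noise $\xi_t$ is independent of $\tilde x_t$. So by \eqref{eq:pair} and \eqref{eq:resid}, the left side of \eqref{eq:signal} is at least
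\[
\alpha\delta_A^2-\frac{14\alpha}S\,|\tr(\Delta G_AA^\top)|\ge\alpha\delta_A^2-14\alpha\kappa\,\delta_A\sqrt{d/S}.
\]
The last step uses Cauchy--Schwarz and \eqref{eq:G}. Now $14\kappa\delta_A\sqrt{d/S}\le\frac12\delta_A^2+98\kappa^2d/S$ gives \eqref{eq:signal}.

Next, $|\lambda w_{t+1}-w_t|\le3/s$. By \eqref{eq:G}, each of the $s$ diagonal blocks of $E_AE_A^\top$ has norm at most $9\kappa^2S/s^2$. Hence $\|E_A\|^2\le9\kappa^2r$ and $\|E_A\|_F^2\le9\kappa^2rd$. The remaining claims follow by bounding $WE_A^\top+E_AW^\top+E_AE_A^\top$ term by term.
\end{proof}

\subsection*{Appendix B: Proof of the upper bound for identity testing}

\textbf{Length $C\kappa^4d/\eps^2$.} Let $Z_0=\sum_{t<T}(\|x_{t+1}-Ax_t\|^2-d)$. Under the null, $\E Z_0^2=2dT$. Under the alternative, take $S=\lfloor T/2\rfloor$, which exceeds $2\kappa^2d/\eps$. Lemma~\ref{lem:rate}(b), with the roles of $A$ and $B$ exchanged, gives $\delta_B^2\ge\eps$. The state $x_t$ has covariance $\Gamma_t(B)$, so Lemma~\ref{lem:rate}(c) gives
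\[
\E Z_0=\sum_{t<T}\E\|\Delta x_t\|^2\ge\frac T2\tr(\Delta\Gamma_S(B)\Delta^\top)\ge\frac{T\eps}{4\kappa^2}.
\]
This exceeds $C_0\sqrt{2dT}$ when $T\ge C\kappa^4d/\eps^2$, and \eqref{eq:rule} applies.

\medskip
\textbf{Length $C\kappa^2d^{3/2}/\eps$: the test.} From here on $B$ is arbitrary. Let $s$ be the least even integer above $C_2\kappa^2\sqrt d/\eps$, for a large constant $C_2$. Let $r=\sqrt d$ and $n=\lceil C_1d\rceil$. Extract $2n$ independent $B$-bridges $y^{(i)}$ of length $s$. This takes $(2n+2d)s\le C\kappa^2d^{3/2}/\eps$ steps.

The sequence $(w_{t+1}^2)_{0\le t<s}$ is unimodal with maximum one. It can therefore be written as $\sum_Jp_J\mathbf 1_J(t)$, where $J$ ranges over intervals of steps and $(p_J)$ is a probability vector. Let $y^J$ be an $A$-bridge over the steps in $J$, extended by zero (the zero path if $|J|=1$). Its residuals on $J$ are standard Gaussians conditioned on $d$ linear constraints. Their covariance is thus $\diag(\mathbf 1_J)\otimes I$ minus an orthogonal projection of rank $d$. Define
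\[
N=\Omega(y^A)-\sum_Jp_J\,\Omega(y^J),
\]
which is computable from $A$. In residual coordinates the term $WW^\top$ cancels. Lemma~\ref{lem:taper} then gives
\begin{equation}\label{eq:N}
\|N\|\le16\kappa^2\sqrt d,\qquad\|N\|_F\le16\kappa^2d .
\end{equation}

The test has three parts and rejects if any part rejects. The first is the test of Lemma~\ref{lem:test}, with $\hat\Theta=\Theta_A$ and simulated $A$-bridges. The other two apply \eqref{eq:rule}, with $\sigma=23\kappa^2\sqrt d$, to
\begin{align*}
Z_2&=\frac1n\sum_{i\le n}\big\langle\Theta_A^{1/2}y^{(i)}(y^{(i)})^\top\Theta_A^{1/2}-I,\;N\big\rangle,\\
Z_3&=\sum_Jp_J\Big(\big\|\Gamma_{|J|}(A)^{-1/2}(x_{|J|}-A^{|J|}x_0)\big\|^2-d\Big).
\end{align*}
Under the null, $\E Z_2^2=2\|N\|_F^2/n\le\sigma^2$, and $\E Z_3^2\le2d\le\sigma^2$ by convexity. So the test rejects with probability at most $0.03$.

\medskip
\textbf{Power.} Suppose $D(A,B)\ge\eps$. If $h>\frac14$, the first part rejects with probability at least $0.9$. Assume therefore that $h\le\frac14$.

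We have $\E Z_2=\langle(I+F)^{-1}-I,N\rangle$ and $(I+F)^{-1}-I=-F+F^2(I+F)^{-1}$. By \eqref{eq:N},
\begin{equation}\label{eq:Z2}
\langle F,N\rangle\le|\E Z_2|+\tfrac43h^2\|N\|\le|\E Z_2|+2\kappa^2\sqrt d .
\end{equation}

Now fix $J$ and let $\ell=|J|$. The bridge precision matrix of length $\ell$ has determinant $\det\Gamma_\ell(A)$. Indeed, for a trajectory started at zero, compute the density of $x_\ell$ at zero both directly and by integrating out the interior states.

The matrix $\Omega(y^J)$ is the orthogonal projection onto the image under $\Theta_A^{1/2}$ of the paths supported inside $J$. Let $f_i$ be the eigenvalues of the compression of $F$ to this subspace. Then $\sum_if_i^2\le h^2$ and $\prod_i(1+f_i)=\det\Gamma_\ell(B)/\det\Gamma_\ell(A)$. Since $f\le\log(1+f)+f^2$ for $|f|\le\frac14$,
\[
\langle F,\Omega(y^J)\rangle=\sum_if_i\le\log\frac{\det\Gamma_\ell(B)}{\det\Gamma_\ell(A)}+h^2\le\tr\big(\Gamma_\ell(A)^{-1}\Gamma_\ell(B)\big)-d+1 .
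\]
For every $x_0$, the vector $x_\ell-A^\ell x_0$ has covariance $\Gamma_\ell(B)$, and its mean can only increase its second moment. Hence
\begin{equation}\label{eq:Z3}
\sum_Jp_J\langle F,\Omega(y^J)\rangle\le\E Z_3+1 .
\end{equation}

The left sides of \eqref{eq:Z2} and \eqref{eq:Z3} add up to $\langle F,\Omega(y^A)\rangle$. By Lemmas~\ref{lem:taper} and~\ref{lem:rate}(b),
\[
\langle F,\Omega(y^A)\rangle\ge\alpha\big(D(A,B)-99\kappa^2d/S\big)\ge s\eps/3-99\kappa^2\sqrt d .
\]
Therefore $|\E Z_2|+|\E Z_3|\ge(C_2/3-102)\kappa^2\sqrt d$. For large $C_2$, one of the two terms is at least $C_0\sigma$. By \eqref{eq:rule}, the test rejects with probability at least $0.9$. \qed

\subsection*{Appendix C: Proofs of the upper bound for closeness testing and of Corollary~\ref{cor:learn}}

\begin{proof}[Proof of \eqref{eq:key}]
Take $r=d^{1/4}$, and let $y^A$ and $y^B$ be the tapered paths of the two systems. Apply \eqref{eq:signal} once as stated and once with $A$ and $B$ exchanged. Adding the two gives
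\begin{equation}\label{eq:both}
\langle F,\Omega(y^A)-\Omega(y^B)\rangle\ge\alpha\big(\tfrac12\delta_A^2+\tfrac12\delta_B^2-196\kappa^2d/S\big).
\end{equation}
The $A$-residuals of $y^B$ are $(W+E_B-H)\xi$, where $H\xi=(\Delta y_t^B)_t$ and $\|H\|_F^2=\alpha\delta_B^2$. Compare both residual covariances with $WW^\top$. Lemma~\ref{lem:taper} and the bound $\|W+E_B\|^2\le16\kappa^2r$ give
\begin{align*}
\|\Omega(y^A)-\Omega(y^B)\|_F&\le30\kappa^2r\sqrt d+2\|W+E_B\|\,\|H\|_F+\|H\|_F^2\\
&\le46\kappa^2r\sqrt d+2\alpha\delta_B^2 .
\end{align*}
If $h\le\frac14$, the left side of \eqref{eq:both} is at most a quarter of this bound. The terms in $\delta_B^2$ cancel, leaving $\frac12\delta_A^2\le196\kappa^2d/S+12\kappa^2r\sqrt d/\alpha$. By Lemma~\ref{lem:rate}(b),
\[
D(A,B)\le\frac{\kappa^2}s\Big(\frac{197d}r+36r\sqrt d\Big)\le\frac{240\kappa^2d^{3/4}}s .\qedhere
\]
\end{proof}

The bridge test also needs a rough estimate of $\Theta_A$. We obtain one from longer bridges, which avoids logarithmic factors.

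\begin{lemma}[Rough estimate]\label{lem:rough}
Let $s\ge1$ be an integer. From $C\kappa^2ds$ steps of any $A\in\Ak$, with any initial state, one can compute in polynomial time a matrix $\hat A$ such that, with probability at least $0.99$,
\begin{equation}\label{eq:rough}
\|(\hat A-A)\Gamma_s(A)^{1/2}\|^2\le\frac1{4s}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\Gamma_t=\Gamma_t(A)$. Let $\ell=101s$ and $\ell'=\lceil3\kappa^2\rceil\ell$. Extract $n=\lceil Cd\rceil$ bridges of length $\ell'$. Let $\hat A$ be the least squares fit of $y_{t+1}$ on $y_t$, using the times $t<\ell$ in all of them.

The residual vector $\rho$ of one bridge has law $\N(0,I-P)$, where $P$ is the orthogonal projection onto the row space of $[A^{\ell'-1},\dots,A,I]$. The diagonal blocks of $P$ are $P_{tt}=(A^k)^\top\Gamma_{\ell'}^{-1}A^k$ with $k=\ell'-1-t$. For $j\le k$ we have $A^k(A^k)^\top\preceq\kappa^2A^j(A^j)^\top$. Summing over $j$ gives
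\[
\|P_{tt}\|\le\frac{\kappa^2}{k+1}\le\frac1{2\ell}\qquad(t<\ell).
\]
So the principal submatrix of $P$ on the first $\ell$ blocks has norm at most $\frac12$.

Let $\Sigma=\sum_{t<\ell}\Gamma_t$, and fix unit vectors $u,v\in\R^d$. Write $u^\top\rho_t=e_t^\top\rho$ and $v^\top\Sigma^{-1/2}y_t=g_t^\top\rho$. The vectors $e_t$ are orthonormal. Each $g_t$ is supported on the blocks before $t$, and $\sum_{t<\ell}\|g_t\|^2=1$. It follows that
\[
\frac12\le\E\sum_{t<\ell}(g_t^\top\rho)^2\le1,\qquad
\Big|\E\sum_{t<\ell}(e_t^\top\rho)(g_t^\top\rho)\Big|=\Big|\sum_{t<\ell}e_t^\top Pg_t\Big|\le\sum_{t<\ell}\frac{\|g_t\|}{\sqrt{2\ell}}\le1 .
\]
Both random sums are quadratic forms in a standard Gaussian vector, with matrices of Frobenius norm at most one. By the Hanson--Wright inequality \citep{rv}, the average of $n$ independent copies of such a form is within $\frac18$ of its mean, except with probability $2e^{-cn}$. Take a union bound over $u$ and $v$ in a $\frac14$-net of the sphere, of size at most $9^d$. With probability at least $0.99$, the averages over the bridges (denoted by a bar) satisfy
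\[
\Sigma^{-1/2}\,\overline{\textstyle\sum_{t<\ell}y_ty_t^\top}\,\Sigma^{-1/2}\succeq\tfrac14I,\qquad
\Big\|\overline{\textstyle\sum_{t<\ell}\rho_ty_t^\top}\,\Sigma^{-1/2}\Big\|\le\tfrac54 .
\]
Hence $\|(\hat A-A)\Sigma^{1/2}\|\le5$. Since $\Sigma\succeq100s\,\Gamma_s$, this proves \eqref{eq:rough}.
\end{proof}

\textbf{The closeness test.} Let $s$ be the least even integer above $240\kappa^2d^{3/4}/\eps$. By \eqref{eq:key}, $D(A,B)\ge\eps$ implies $h>\frac14$.

Compute $\hat A$ from an initial segment of the first trajectory. Every pinned path satisfies $y_t=\sum_{j<t}A^{t-1-j}\rho_j$. On the event \eqref{eq:rough}, therefore,
\[
\sum_{t<s}\|(\hat A-A)y_t\|^2\le s\,\|(\hat A-A)\Gamma_s(A)^{1/2}\|^2\,\|\rho\|^2\le\tfrac14\|\rho\|^2 .
\]
The triangle inequality then gives $\frac14\Theta_A\preceq\Theta_{\hat A}\preceq\frac94\Theta_A$.

Extract $2\lceil C_1d\rceil$ bridges of length $s$ from the rest of the first trajectory, and as many from the second. They are independent of $\hat A$, because Lemma~\ref{lem:bridge} holds for every initial state. Apply Lemma~\ref{lem:test} with $\hat\Theta=\Theta_{\hat A}$. The error probability is at most $0.11$, and the length is at most $C\kappa^2ds\le C\kappa^4d^{7/4}/\eps$. \qed

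\begin{proof}[Proof of Corollary~\ref{cor:learn}]
For the upper bound, apply Lemma~\ref{lem:rough} with $s=\lceil\kappa^2d/\eps\rceil$. Lemma~\ref{lem:rate}(b,c), with $S=s$ and $B=\hat A$, gives $D(A,\hat A)\le\frac14\kappa^2d/s+\frac34\kappa^2d/s\le\eps$.

The lower bound is a standard packing argument. At least half of all $d\times d$ sign matrices have norm at most $C\sqrt d$. A Hamming ball of radius $d^2/4$ contains at most an $e^{-d^2/8}$ fraction of all sign matrices. So we can greedily choose $\frac12e^{d^2/8}$ of the former at pairwise Hamming distance at least $d^2/4$. Scale them by $11\sqrt\eps/d$. For $d\ge d_0$ they have norm at most $\frac12$, and their pairwise Frobenius distances are at least $11\sqrt\eps$.

By Lemma~\ref{lem:rate}(a), $D(A,\hat A)\le\eps$ implies $\|A-\hat A\|_F^2\le4(e^{2\eps}-1)\le28\eps$. This identifies $A$ within the family. Each member has $\KL(p_A^T\|p_0^T)\le\frac23T\|A\|_F^2\le81\eps T$. Fano's inequality gives $T\ge cd^2/\eps$. The two ratios follow from Results~\ref{res:id} and~\ref{res:cl}.
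\end{proof}

\subsection*{Appendix D: Proofs of the lower bounds for bounded powers}
A valid test remains valid when the systems and initial states are drawn from a prior. It is therefore enough to find null and alternative priors whose data laws are at total variation distance at most $1/4$. The priors may put vanishing mass outside $\Ak$. Set
\[
q=2\lfloor d/4\rfloor,\quad m=\lfloor d/8\rfloor,\quad\gamma=30\eps/q,\quad a=1-\gamma,\quad b=1-2\gamma,\quad L=T+1 .
\]
For $d\ge d_0$ we have $\gamma\le\frac14$, $m\ge6$ and $d-q\ge4m$.

\medskip
\textbf{Two scalar systems.} For the scalars $a$ and $b$, write the limit in Lemma~\ref{lem:rate}(a) as $\Pi=1+z$. The fixed point equation is $(\Pi-1)(\Pi-M^2)=\gamma^2\Pi/4$, and $1-M^2\le3\gamma$. So $z(z+3\gamma)\ge\gamma^2/4$, which gives $z\ge\gamma/13$. Hence
\begin{equation}\label{eq:sep}
q\,D(a,b)\ge q\gamma/30=\eps .
\end{equation}
The next lemma shows that most of the difference between these systems lies along a few sinusoids.

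\begin{lemma}[Common basis]\label{lem:basis}
There are a basis $v_1,\dots,v_L$ of $\R^L$, numbers $\tau_i\ge\frac12$, and a set $\M$ of at most $m$ indices with the following properties.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item The stationary paths on $\{0,\dots,T\}$ of $b$ and of $a$ have covariances $\sum_iv_iv_i^\top$ and $\sum_i\tau_iv_iv_i^\top$, respectively.
\item For $i\in\M$, we have $\tau_i\ge1$, and $v_i$ is a sinusoid with frequency in $(0,\pi)$.
\item With $\eta^2=22(\gamma^2L+\gamma^4L^4/m^3)$,
\[
\sum_{i\notin\M}(\tau_i-1)^2\le\eta^2,\qquad\max_{i\notin\M}(\tau_i-1)^2\le16\gamma^2+3\eta^2/m .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the Laplacian of the path graph on $L$ points. Its eigenvalues are $4\sin^2(\pi j/(2L))\ge4j^2/L^2$, for $0\le j<L$. Let $E$ be the coordinate projection onto the two endpoints. The stationary precision matrices are $aH_a$ and $bH_b$, where
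\[
H_a=K+\frac{\gamma^2}aI+\gamma E,\qquad H_b=K+\frac{4\gamma^2}bI+2\gamma E .
\]
Solve $H_bv_i=\nu_iH_av_i$, with $\nu_1\ge\dots\ge\nu_L$ and the $v_i$ orthonormal for $bH_b$. Then (a) holds with $\tau_i=b\nu_i/a$. Since $H_a\prec H_b\prec(4a/b)H_a$, we have $1<\nu_i<4a/b$. Also $(1-2\gamma)\nu_i\le\tau_i\le\nu_i$.

Let $\M=\{i\le m:\nu_i>1+4\gamma\}$. For $i\in\M$ we get $\tau_i\ge(1-2\gamma)(1+4\gamma)\ge1$. At interior times the eigenvector equation reads
\[
2v_i(t)-v_i(t-1)-v_i(t+1)=\mu_iv_i(t),\qquad\mu_i=\frac{\gamma^2(4/b-\nu_i/a)}{\nu_i-1}\in(0,2\gamma].
\]
All solutions are sinusoids of the frequency $\omega_i$ given by $2-2\cos\omega_i=\mu_i$. This proves (b).

Consider the vectors that vanish at both endpoints and are orthogonal to the lowest $j$ eigenvectors of $K$. They form a subspace of codimension at most $j+2$, on which
\[
v^\top(H_b-H_a)v\le8\gamma^2\|v\|^2\le(2\gamma^2L^2/j^2)\,v^\top H_av .
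\]
By the min--max principle, $\nu_{j+3}-1\le2\gamma^2L^2/j^2$. So $\nu_i-1\le8\gamma^2L^2/i^2$ for $i>m$. For every $i\notin\M$ we conclude that
\[
|\tau_i-1|\le\max\{4\gamma,\;8\gamma^2L^2i^{-2}\,\mathbf 1_{i>m}\},
\]
which gives (c).
\end{proof}

\textbf{Adding sinusoids through the dynamics.} Let $J$ be an orthogonal matrix of size $d-q$. It consists of two planar rotations for each frequency occurring in $\M$, padded with an identity block. Given a symmetric $q\times q$ matrix $\Lambda$ with $\|\Lambda\|<1$, a matrix $\Psi\in\R^{q\times(d-q)}$ and $R>1$, put $\theta=\sqrt{1-R^{-2}}$ and
\[
A_R(\Lambda,\Psi)=\begin{pmatrix}\theta J&0\\(\theta\Psi J-\Lambda\Psi)/R&\Lambda\end{pmatrix}.
\]
Write its state as $(U_t,V_t)$. Start it at $U_0=Ru$ and $V_0=\Psi u+v$, where $v\sim\N(0,(I-\Lambda^2)^{-1})$ is independent of $u$.

\begin{lemma}[Forcing]\label{lem:force}
The following hold.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
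\item $A_R(\Lambda,\Psi)$ has spectral radius below one, and lies in $\Ak$ for all large $R$.
\item $D(A_R(\Lambda,\Psi),A_R(\Lambda',\Psi'))\ge D(\Lambda,\Lambda')$.
\item As $R\to\infty$, the trajectory is within total variation $o(1)$ of $(U_t,\;\tilde V_t+\Psi J^tu)_{t\le T}$, where $\tilde V$ is a stationary path of $\Lambda$ independent of $U$.
\item If $u\sim\N(0,I)$, the initial law is within total variation $o(1)$ of the stationary law.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The matrix is conjugate to $\diag(\theta J,\Lambda)$ through $\big(\begin{smallmatrix}I&0\\\Psi/R&I\end{smallmatrix}\big)$. Its powers thus have norm at most $(1+\|\Psi\|/R)^2$.

(b) Start both systems at zero. The path $U$ has the same law under both. Given $U$, the path $V$ is Gaussian, with the covariance of the system $\Lambda$ or $\Lambda'$ started at zero. For fixed covariances, the Bhattacharyya coefficient of two Gaussians is largest when their means agree.

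(c) Given $u$, the two processes have the same initial law and the same noise covariance. Their one-step means differ by $(\theta\Psi J-\Lambda\Psi)U_t/R-(\Psi J-\Lambda\Psi)J^tu$. This tends to zero in mean square, so the Kullback--Leibler divergence tends to zero.

(d) In the coordinates $(u,v)=(U/R,\,V-\Psi U/R)$, one step maps $(u,v)$ to
\[
(\theta Ju+\xi^U/R,\;\Lambda v+\xi^V-\Psi\xi^U/R).
\]
The stationary covariance has first block $I$, off-diagonal block $O(R^{-2})$, and last block tending to $(I-\Lambda^2)^{-1}$.
\end{proof}

By dominated convergence, these limits also hold under any fixed prior on $(\Lambda,\Psi,u)$. The law of $U$ will not depend on the hypothesis. It is therefore enough to compare the laws of the paths $\tilde V_t+\Psi J^tu$, given $u$.

\medskip
\textbf{Identity testing.} Fix a vector $u$ with a nonzero component in every rotation block. For each $i\in\M$ there is then a vector $\phi_i$ with $v_i(t)=\phi_i^\top J^tu$. The reference is $A_R(aI,0)$. The alternative is $A_R(bI,\Psi)$, where
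\[
\Psi=\sum_{i\in\M}\sqrt{\tau_i-1}\;g_i\phi_i^\top,\qquad g_i\sim\N(0,I_q)\text{ independent}.
\]
By \eqref{eq:sep} and Lemma~\ref{lem:force}(b), the two systems are at rate at least $\eps$.

Expand each of the $q$ coordinates of the limiting path in the basis $(v_i)$. Under both hypotheses the coefficients are independent centered Gaussians. For $i\in\M$ they have variance $\tau_i$ under both. For $i\notin\M$ the variances are $\tau_i$ and $1$. The Kullback--Leibler divergence is therefore
\[
\frac q2\sum_{i\notin\M}(\tau_i-1-\log\tau_i)\le\frac{q\eta^2}2\le C\Big(\frac{\eps^2T}d+\frac{\eps^4T^4}{d^6}\Big).
\]
If $T\le c\min\{d/\eps^2,d^{3/2}/\eps\}$, Pinsker's inequality bounds the total variation by $0.1$. Taking $R$ large proves the lower bound in Result~\ref{res:id}. \qed

\medskip
\textbf{Closeness testing.} Let $Q=O\diag(I_{q/2},-I_{q/2})O^\top$ with $O$ uniform on $SO(q)$. Put $\Lambda_Q=\frac a2(I+Q)+\frac b2(I-Q)$. Independently of $Q$, let $\Psi$ have independent $\N(0,\sigma^2)$ entries.

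The first system is $A_R(\Lambda_Q,\Psi)$. The second is the same under the null, and is $A_R(\Lambda_{-Q},\Psi)$ under the alternative. In the eigenbasis of $Q$, the matrices $\Lambda_Q$ and $\Lambda_{-Q}$ pair $a$ with $b$ in every coordinate. So the alternative is at rate at least $\eps$. Start the two trajectories from independent standard Gaussian vectors $u,u'$. By Lemma~\ref{lem:force}(d), these starts may be replaced by stationary ones.

Let $R\to\infty$, and expand the two paths $\tilde V,\tilde V'$ in the basis $(v_i)$. We first remove the coefficients in $\M$. View each rotation block as a copy of $\mathbb C$. At each frequency, the components of $u$ and $u'$ in the two blocks form a complex $2\times2$ matrix, which is almost surely invertible. So any pair of $\R^q$-valued combinations of $\{v_i\}_{i\in\M}$ equals $(\Psi_0J^tu,\Psi_0J^tu')_t$ for some $\Psi_0$. The components of $\tilde V,\tilde V'$ in $\M$ can thus be absorbed into a shift $\Psi_0$ of $\Psi$, which is independent of $\Psi$. As $\sigma\to\infty$, dropping this shift changes the data law by $o(1)$ in total variation.

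The data are then a randomized function of the coefficients outside $\M$, and the function is the same under both hypotheses. Divide coefficient $i$ by $\sqrt{(1+\tau_i)/2}$, and put $\vartheta_i=(\tau_i-1)/(\tau_i+1)$. Given $Q$, the coefficients are independent. Their laws are $\N(0,I+\vartheta_iQ)$ for the first trajectory and $\N(0,I\pm\vartheta_iQ)$ for the second, where the sign is the hypothesis.

We show that both mixtures are close to the standard Gaussian law. If $T\le cd^{7/4}/\eps$, then
\[
\eta^2\le C\Big(\frac{\eps^2T}{d^2}+\frac{\eps^4T^4}{d^7}\Big)
\]
can be made smaller than any constant by the choice of $c$. Lemma~\ref{lem:basis}(c) gives $\sum_{i\notin\M}\vartheta_i^2\le\eta^2$ and $q\max_{i\notin\M}\vartheta_i^2\le C$.

For symmetric $E,E'$ of norm below one, the likelihood ratios of $\N(0,I+E)$ and $\N(0,I+E')$ with respect to $\N(0,I)$ have inner product $\det(I-EE')^{-1/2}$. Let $Q'$ be an independent copy of $Q$. For either sign,
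\[
1+\chi^2=\E\prod_{i\notin\M}\det(I-\vartheta_i^2QQ')^{-1}\le\E\exp\Big(\tr(QQ')\sum_{i\notin\M}\vartheta_i^2+q\sum_{i\notin\M}\vartheta_i^4\Big).
\]
Here we expanded the logarithm and used $|\tr((QQ')^k)|\le q$.

If $f$ is a centered function on $SO(q)$ that is $K$-Lipschitz in the Frobenius norm, then $\E e^{tf}\le e^{Ct^2K^2/q}$ for all real $t$ \citep[Chapter~5]{meckes}. For fixed $Q'$, the function $O\mapsto\tr(QQ')$ is centered and $2\sqrt q$-Lipschitz. Hence $1+\chi^2\le\exp(C\eta^4+C\eta^2)$. For small $c$, the two mixtures are within total variation $0.1$ of each other. Choosing $\sigma$ large, and then $R$ large, proves the lower bound in Result~\ref{res:cl}. \qed

\subsection*{Appendix E: Proof of the lower bound for unbounded growth}
Let $k=\lfloor d/4\rfloor$, $\gamma=10\eps/k\le\frac15$, and $T=\lfloor k/\gamma\rfloor\ge4k$. Then $T\ge cd^2/\eps$, so it suffices to show that this length is too short.

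\textbf{Construction.} Let $\mathcal F\subset\R^T$ be spanned by the polynomials of degree at most $k$ and the sinusoids of frequencies $2\pi j/T$, $1\le j<k$. Let $J$ be the direct sum of a Jordan block of size $k+1$ at eigenvalue one and the $k-1$ corresponding rotations. For a suitable $u$, the sequences $(\psi^\top J^tu)_{t<T}$ with $\psi\in\R^{3k-1}$ are exactly the elements of $\mathcal F$.

Consider the system
\begin{align*}
U_{t+1}&=JU_t+\xi_t^U,\\
Y^{(l)}_{t+1}&=Y^{(l)}_t+Y^{(l-1)}_t+\xi^{(l)}_t\qquad(1\le l\le k,\ Y^{(0)}\equiv0),\\
V_{t+1}&=\beta Y^{(k)}_t+\psi^\top U_t/R+\xi^V_t .
\end{align*}
It has $4k$ coordinates and spectral radius one. Pad it to dimension $d$ with coordinates of pure noise. The two systems share $\psi$. The first has $\beta=0$. The second has $\beta=0$ under the null and $\beta=2\gamma^k$ under the alternative.

Start $Y$ at zero, and let $(\mathsf Sf)_t=\sum_{j<t}f_j$. The path $y=(Y_t^{(k)})_t$ equals $\sum_{l=1}^k\mathsf S^l\xi^{(k+1-l)}$. By induction, for $e^{i\omega}\ne1$,
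\begin{equation}\label{eq:sum}
\mathsf S^le^{i\omega t}=(e^{i\omega}-1)^{-l}e^{i\omega t}+(\text{a polynomial of degree less than }l).
\end{equation}
Also, $\mathsf S^l$ maps constants to polynomials of degree at most $l$.

\textbf{The alternative is separated.} Start both systems at zero and run them for $L$ steps. Conditioning on $(U,Y)$ shows that the Bhattacharyya coefficient is
\[
\E\,e^{-\beta^2\|y\|^2/8}\le\det\big(I+\tfrac14\beta^2\,\mathsf S^k(\mathsf S^k)^\top\big)^{-1/2}.
\]
By \eqref{eq:sum}, $\mathsf S^k$ differs by a matrix of rank at most $k+1$ from the discrete Fourier multiplier $(e^{i\omega}-1)^{-k}$, set to zero at $\omega=0$. Counting the frequencies with $0<|\omega|\le\gamma/2$, we find that $\mathsf S^k$ has at least $\gamma L/(2\pi)-k-3$ singular values of size at least $(2/\gamma)^k$. Each contributes a factor of at most $2^{-k}$ to the coefficient. Letting $L\to\infty$ gives $D\ge\gamma k\log2/(2\pi)\ge\eps$.

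\textbf{The alternative is undetectable.} On the horizon $T$, expand each noise sequence in the Fourier basis. By \eqref{eq:sum}, the modes with $|j|<k$ and all polynomial terms contribute only elements of $\mathcal F$ to $y$. Also $|e^{2\pi ij/T}-1|\ge4|j|/T$ for $|j|\le T/2$. Hence
\[
\E\,\mathrm{dist}(y,\mathcal F)^2\le2\sum_{l=1}^k\sum_{j\ge k}\Big(\frac T{4j}\Big)^{2l}\le4k^2\Big(\frac T{4k}\Big)^{2k}\le4k^2(4\gamma)^{-2k}.
\]

Draw $\psi\sim\N(0,\sigma^2I)$. Start the first trajectory at zero. Start the second at $U_0=Ru$, with all other coordinates zero. Let $R\to\infty$ and argue as in Lemma~\ref{lem:force}(c). The first trajectory becomes independent of $\psi$, and the second satisfies $V_{t+1}=\beta y_t+\psi^\top J^tu+\xi_t^V$.

Given $Y$, the projection of $\beta y$ onto $\mathcal F$ can be absorbed into a shift of $\psi$. This costs $o(1)$ in total variation as $\sigma\to\infty$. The remaining mean shift contributes total variation at most $\frac12\beta\,\E\,\mathrm{dist}(y,\mathcal F)\le2k4^{-k}$. So for large $\sigma$ and $R$, the two data laws are at distance less than $1/4$, and no test of length $T$ succeeds. \qed

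\end{document}
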